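\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title{A short proof of the characterization of norm-based\\
robust solutions in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rahimi and Soleimani-damaneh characterized the norm-based robust efficient
solutions of a vector optimization problem through the tangent cone and two
kinds of non-ascent directions. We give a short proof of their theorem.
Necessity follows from one limit of difference quotients, with no nonsmooth mean
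value theorem. Sufficiency follows directly from a finite cover by half-spaces,
with no sequences or case distinction, and the cover supplies a robustness
radius. The proof also shows that, for convex problems, the directions of the
second kind characterize robustness without any constraint qualification.
\end{abstract}

\section{Introduction}

The objectives of a practical optimization model are seldom known exactly, and so
one looks for solutions which survive errors in the data \cite{ben}. When there
are several objectives, this requirement can be expressed through worst cases,
through order relations between sets, or through perturbations of small norm; see
\cite{ide} for a survey of the first two approaches. Our subject is the third: a
solution is norm-based robust if it stays efficient whenever a small enough
linear map is added to the objective.

The notion goes back to Georgiev et al.\ \cite{geo}, who treated linear problems.
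Zamani et al.\ \cite{zam} carried it over to nonsmooth multi-objective programs
and gave conditions in terms of tangent and non-ascent directions. General
ordering cones were considered by Rahimi and Soleimani-damaneh \cite{rs18}, who
also related robustness to isolated efficiency. The same authors later studied
the neighbouring notion of highly robust solutions in Banach spaces \cite{rs25}.

The result we reprove is \cite[Theorem 3.1]{rs19}. It involves two cones
$G_1\subseteq G_2$ of non-ascent directions. The absence of nonzero tangent
vectors in $G_1$ is necessary for robustness, and for convex problems their
absence in $G_2$ is sufficient. The constraint qualification $G_1=G_2$ closes the
gap. The only proof of this theorem known to us is the one in \cite{rs19}. Our
comparisons refer to that arXiv text; we have not compared our argument with a
journal version of it, or with the proofs in \cite{zam,rs18}.

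In this note, both implications are proved for the single cone $G_2$, each in a
few lines. Two steps are taken from \cite{rs19}: the use of a perturbation which
sends a given direction into the interior of the negative ordering cone, and the
use of the subgradient inequality for scalarized objectives. The limit in our
necessity argument is an element of the set-valued Dini derivative, a standard
tool for isolated minimizers of Lipschitz vector functions; see Ginchev et al.\
\cite{ggr}. The estimate reached in our sufficiency argument is a form of
isolated efficiency, whose link with robustness is already studied in
\cite{rs18,rs25}.

Section \ref{prelim} fixes the setting and lists the textbook facts we use.
Section \ref{char} contains the theorem, its proof, a corollary and an example.
Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

Vectors carry the Euclidean norm and matrices the Frobenius norm, so that
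$\|Cx\|\le\|C\|\|x\|$ and $\|ed^T\|=\|e\|\|d\|$. We write $\Sph$ for the unit
sphere of $\R^n$, $\pos A$ for the convex cone generated by a set $A$, and
$A^*:=\{v: v^Ta\le0\ \ \forall a\in A\}$ for the polar of $A$. For
$\bar x\in\Omega\subseteq\R^n$, the tangent and normal cones are
\[
T_\Omega(\bar x):=\{d:\ \exists\, t_\nu\downarrow0,\ d_\nu\to d
\text{ with }\bar x+t_\nu d_\nu\in\Omega\},
\qquad N_\Omega(\bar x):=T_\Omega(\bar x)^*.
\]
For a locally Lipschitz $h:\R^n\to\R$, Clarke's directional derivative and
generalized gradient are
\[
h^\circ(\bar x;d):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{h(x+td)-h(x)}{t},
\qquad
\partial_ch(\bar x):=\{\eta:\ \eta^Td\le h^\circ(\bar x;d)\ \ \forall d\in\R^n\}.
\]

We consider the problem
\begin{equation}\label{vop}
\min f(x)\quad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $f=(f_1,\dots,f_p)^T:\R^n\to\R^p$ is locally Lipschitz. The space $\R^p$ is
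ordered by a closed, convex, pointed cone $K$ with nonempty interior. In
particular, $K+\inte K\subseteq\inte K$ and $0\notin\inte K$. For $\mu\in\R^p$,
the function $x\mapsto\mu^Tf(x)$ is denoted by $\mu\circ f$. The map $f$ is
$K$-convex if
\[
\lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')\in K
\qquad\forall x,x'\in\R^n,\ \lambda\in[0,1].
\]

The proof of the theorem uses the following standard facts.
\begin{itemize}
\item[(F1)] $T_\Omega(\bar x)$ is a closed cone \cite[Proposition 6.2]{rw}. If
$\Omega$ is convex, it contains $x-\bar x$ for every $x\in\Omega$ (take
$t_\nu=1/\nu$ and $d_\nu=x-\bar x$).
\item[(F2)] $y\in-K$ if and only if $\mu^Ty\le0$ for all $\mu\in-K^*$
\cite[Theorem 14.1]{roc}.
\item[(F3)] For locally Lipschitz $h,h_1,h_2$ and $s\in\R$, one has
$h^\circ(\bar x;d)=\max\{\eta^Td:\eta\in\partial_ch(\bar x)\}$,
$\partial_c(sh)=s\,\partial_ch$, and
$\partial_c(h_1+h_2)\subseteq\partial_ch_1+\partial_ch_2$
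\cite[Propositions 2.1.2, 2.3.1, 2.3.3]{cla}.
\item[(F4)] If $f$ is $K$-convex and $\mu\in-K^*$, then $\mu\circ f$ is convex.
Hence each $\eta\in\partial_c(\mu\circ f)(\bar x)$ satisfies
$\mu^T(f(x)-f(\bar x))\ge\eta^T(x-\bar x)$ for all $x$
\cite[Proposition 2.2.7]{cla}.
\end{itemize}

\begin{definition}[\cite{rs18}]
A point $\bar x\in\Omega$ is \emph{efficient} for (\ref{vop}) if
$f(x)-f(\bar x)\notin-K\setminus\{0\}$ for all $x\in\Omega$. It is a
\emph{norm-based robust efficient solution} of (\ref{vop}) w.r.t.\ $K$, or
briefly \emph{robust}, if for some $r>0$ it is efficient on $\Omega$ for every
objective $x\mapsto f(x)+Cx$ with $C\in\R^{p\times n}$ and $\|C\|<r$. Any such
$r$ is a \emph{robustness radius}.
\end{definition}

\section{Characterization}\label{char}

As in \cite{rs19}, let $\partial_cf(\bar x)$ be the set of $n\times p$ matrices
whose $i$th column lies in $\partial_cf_i(\bar x)$ for each $i$.

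\begin{definition}[\cite{rs19}]
The cones of \emph{non-ascent directions} of the first and second kind are
\begin{align*}
G_1(\bar x)&:=\{d:\ d^T\xi\mu\le0\quad
  \forall\mu\in-K^*,\ \forall\xi\in\partial_cf(\bar x)\},\\
G_2(\bar x)&:=\{d:\ d^T\eta\le0\quad
  \forall\mu\in-K^*,\ \forall\eta\in\partial_c(\mu\circ f)(\bar x)\}.
\end{align*}
The constraint qualification CQ1 at $\bar x$ is the equality
$G_1(\bar x)=G_2(\bar x)$.
\end{definition}

By (F3), every $\eta\in\partial_c(\mu\circ f)(\bar x)$ has the form $\xi\mu$ with
$\xi\in\partial_cf(\bar x)$. Therefore
\begin{equation}\label{incl}
0\in G_1(\bar x)\subseteq G_2(\bar x).
\end{equation}

The next result is \cite[Theorem 3.1]{rs19}, with a stronger conclusion in part
(i), where only the assertion about $G_1(\bar x)$ appears in the original.

\begin{theorem}\label{main}
Let $\bar x\in\Omega$.
\begin{itemize}
\item[(i)] If $\bar x$ is robust, then $T_\Omega(\bar x)\cap G_2(\bar x)=\{0\}$,
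and so $T_\Omega(\bar x)\cap G_1(\bar x)=\{0\}$.
\item[(ii)] If $\Omega$ is convex, $f$ is $K$-convex and
$T_\Omega(\bar x)\cap G_2(\bar x)=\{0\}$, then $\bar x$ is robust.
\item[(iii)] If $\Omega$ is convex, $f$ is $K$-convex and CQ1 holds at $\bar x$,
then robustness of $\bar x$ is equivalent to
$T_\Omega(\bar x)\cap G_1(\bar x)=\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$ and $f(0)=0$, and put $T:=T_\Omega(0)$. Then $r>0$
is a robustness radius exactly when $f(x)+Cx\notin-K\setminus\{0\}$ for all
$x\in\Omega\setminus\{0\}$ and $\|C\|<r$.

\smallskip
(i) Suppose that the cone $T\cap G_2(0)$ contains a unit vector $d$, and take
$x_\nu=t_\nu d_\nu\in\Omega$ with $t_\nu\downarrow0$ and $d_\nu\to d$. Since $f$
is Lipschitz near $0$, the quotients $f(x_\nu)/t_\nu$ and $f(t_\nu d)/t_\nu$ are
bounded and differ by $O(\|d_\nu-d\|)$. Along a subsequence, they have a common
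limit $y$. By (F3) and the definition of $G_2(0)$,
\[
\mu^Ty\le(\mu\circ f)^\circ(0;d)\le0\qquad\forall\mu\in-K^*,
\]
so $y\in-K$ by (F2). For any $e\in\inte K$, the matrix $C:=-ed^T$ gives
\[
\frac{f(x_\nu)+Cx_\nu}{t_\nu}\longrightarrow y-e\in-\inte K .
\]
Thus $f(x_\nu)+Cx_\nu\in-K\setminus\{0\}$ for large $\nu$. As $\|C\|=\|e\|$ can
be arbitrarily small, $0$ is not robust. The assertion about $G_1$ follows from
(\ref{incl}).

\smallskip
(ii) Each $d\in T\cap\Sph$ lies outside $G_2(0)$, so $\eta^Td>0$ for some
$\mu\in-K^*$ and $\eta\in\partial_c(\mu\circ f)(0)$. Scaling the pair
$(\mu,\eta)$, we get $\eta^Td>1$. The open half-spaces $\{u:\eta^Tu>1\}$ obtained
in this way cover the compact set $T\cap\Sph$. Take a finite subcover, given by
pairs $(\mu_j,\eta_j)$, and choose $r>0$ with $r\|\mu_j\|\le1$ for all $j$.

Let $x\in\Omega\setminus\{0\}$. By (F1), $x/\|x\|\in T\cap\Sph$, so (F4) gives,
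for some $j$,
\begin{equation}\label{growth}
\mu_j^Tf(x)\ge\eta_j^Tx\ge\|x\|.
\end{equation}
Consequently, whenever $\|C\|<r$,
\begin{equation}\label{final}
\mu_j^T\big(f(x)+Cx\big)\ge\big(1-\|\mu_j\|\|C\|\big)\|x\|>0 .
\end{equation}
Hence $f(x)+Cx\notin-K$, and $r$ is a robustness radius.

\smallskip
(iii) Combine (i) and (ii) with $G_1(0)=G_2(0)$.
\end{proof}

\begin{remark}
In \cite{rs19}, part (i) is proved by applying Lebourg's mean value theorem to
each component of $f$, and then passing to the limit in the resulting matrices by
the local boundedness and the closed graph of the generalized gradient. The
vector $y$ replaces these three tools, and no generalized gradient is taken away
from $\bar x$. It is the splitting of $f$ into components that produces $G_1$
there, which explains why the shorter argument gives the stronger conclusion.

Part (ii) is proved in \cite{rs19} by contradiction, from a sequence of
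perturbations and a sequence of dominating points. There are two cases, according
to whether these points accumulate at $\bar x$, and the second needs an auxiliary
sequence and a further limit. Here the single estimate (\ref{growth}) treats all
feasible points at once.
\end{remark}

Since parts (i) and (ii) now involve the same cone, convex problems admit a
characterization without CQ1. It includes the converse of
\cite[Theorem 3.2(ii)]{rs19}, where (d) below is shown to be sufficient.

\begin{corollary}\label{cor}
For convex $\Omega$, $K$-convex $f$ and $\bar x\in\Omega$, the following are
equivalent.
\begin{itemize}
\item[(a)] $\bar x$ is robust.
\item[(b)] $T_\Omega(\bar x)\cap G_2(\bar x)=\{0\}$.
\item[(c)] There are finitely many $\mu_j\in-K^*$ such that every
$x\in\Omega\setminus\{\bar x\}$ satisfies
$\mu_j^T(f(x)-f(\bar x))\ge\|x-\bar x\|$ for some $j$.
\item[(d)] $\pos\big(\bigcup_{\mu\in-K^*}\partial_c(\mu\circ f)(\bar x)\big)
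+N_\Omega(\bar x)=\R^n$.
\end{itemize}
In (c), every $r>0$ with $r\|\mu_j\|\le1$ for all $j$ is a robustness radius.
\end{corollary}

\begin{proof}
Theorem \ref{main}(i) gives (a)$\Rightarrow$(b), inequality (\ref{growth}) gives
(b)$\Rightarrow$(c), and inequality (\ref{final}) gives (c)$\Rightarrow$(a) with
the stated radius. As $\Omega$ is convex, $T_\Omega(\bar x)$ is a closed convex
cone and so equals $N_\Omega(\bar x)^*$. The left side of (d) is therefore a
convex cone with polar $G_2(\bar x)\cap T_\Omega(\bar x)$. A convex cone is all of
$\R^n$ exactly when its polar is $\{0\}$ \cite[Corollary 11.7.3]{roc}, which
proves (b)$\Leftrightarrow$(d).
\end{proof}

We illustrate the corollary on the data used in \cite[Example 3.1]{rs19} to show
that CQ1 cannot be dropped from part (iii).

\begin{example}
Let $n=1$, $\bar x=0$, $f(x)=\max\{0,x\}\,(1,-1)^T$ and
$K=\{y\in\R^2: y_1\ge0,\ y_1+y_2\ge0\}$. The elements of $-K^*$ are the vectors
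$\mu=(a,b)^T$ with $a\ge b\ge0$, and $(\mu\circ f)(x)=(a-b)\max\{0,x\}$. So $f$ is
$K$-convex and $G_2(0)=(-\infty,0]$. On the other hand,
$\partial_cf(0)=[0,1]\times[-1,0]$, and the choice $\mu=(1,1)^T$ shows that
$G_1(0)=\{0\}$. Thus CQ1 fails, and the condition on $G_1$ holds for every
feasible set containing $0$.

Corollary \ref{cor} still decides the question: $0$ is not robust for
$\Omega=\R$, and it is robust for $\Omega=[0,\infty)$. In the latter case, (c)
holds with the single vector $(1,0)^T$, so $r=1$ is a robustness radius. No larger
radius works, because $C=(-1,0)^T$ gives $f(x)+Cx=(0,-x)^T\in-K\setminus\{0\}$ for
$x>0$.
\end{example}

\section{Conclusions}\label{concl}

All three parts of the theorem of Rahimi and Soleimani-damaneh follow from a limit
of difference quotients and a finite cover of the unit tangent directions. Only
the basic properties of the generalized gradient at the point $\bar x$ itself are
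needed. For convex problems, the same argument shows that the non-ascent
directions of the second kind decide robustness on their own, and it produces a
robustness radius from finitely many linear scalarizations.

\end{document}
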